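# Sharp Hallucination Rates for DDIM and Flow Matching with Exact Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion or flow model hallucinates when its output lies away from the support of the data. We determine how often time discretization alone causes this. For every compactly supported target, $n$ uniform Euler steps of flow matching with the exact denoiser end at distance at least $\delta$ from the support with probability at most $\exp(-(2\pi/\sqrt3-o(1))(\delta n)^{2/3})$. The constant is optimal, and the bound is uniform in the dimension for supports of bounded Gaussian width. It follows from a nonasymptotic inequality for DDIM with an arbitrary schedule. For targets with separated convex modes we find the exact rate, which depends on the target only through the smallest gap. The exponent $2/3$ is also exact for closed manifolds, and for DDPM on disconnected supports. For Gaussian mixtures with modes of width $\sigma$, hallucinations fall to the level of the target's own tails at about $\sigma^{-3}$ steps.

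## 1 Introduction

Diffusion models and flow matching generate samples by applying a denoiser repeatedly to Gaussian noise (Ho et al., 2020; Song et al., 2021; Lipman et al., 2023). They sometimes produce outputs that the data distribution never would, typically between two modes. Aithal et al. (2024) identified this mode interpolation as a source of hallucination.

Such an output can come from an inexact denoiser or from the finite number of steps. In continuous time and with the exact denoiser, samples reach the support, and Pidstrigach (2022) gives conditions under which this survives score errors. Cao et al. (2026) study support preservation by guided samplers for mixtures with convex components. Ashiq et al. (2026) analyze why the deterministic sampler DDIM hallucinates more than the stochastic sampler DDPM on Gaussian mixtures, and examine the role of the step count experimentally.

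To our knowledge, the probability of a hallucination caused by discretization is not known, even for a general finite target. Convergence theorems for DDIM and DDPM give a total variation error $\tilde O(d/n)$ after $n$ steps, where $d$ may be replaced by an intrinsic dimension (Li et al., 2024; Liang et al., 2025). Applied to the event of leaving the support, they give only polynomial decay. Faster convergence is available for modified algorithms (Chen et al., 2026).

The closest result for the standard sampler is due to Boïté et al. (2026, Section 4.4). For the uniform law on $\{-1,1\}$, they prove that the mean Euler integration error is $\exp(-(2\pi/\sqrt3+o(1))n^{2/3})$. Their proof uses the oddness and concavity of a one-dimensional map. It does not say whether such decay is particular to that example.

**Contributions.**

1. In Section 3, we bound the hallucination probability of DDIM for every compactly supported target and every schedule. For power-law schedules, this determines the worst-case rate with its constant. The two-atom law turns out to be extremal among all targets.
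2. In Section 4.1, we relate the rate to the critical values of the distance to the support and prove lower bounds. The constants match for finite unions of disjoint convex sets, and the orders match for closed manifolds.
3. In Sections 4.2 and 4.3, we find the step count at which discretization stops dominating for Gaussian mixtures, and show that the noise injected by DDPM does not change the exponent $2/3$.

## 2 Background on denoisers and samplers

### 2.1 Reminders on denoisers

Let $\nu$ be a probability measure on $\mathbb R^d$ whose support $K$ lies in the centered ball of radius $R$. Write $C$ for the convex hull of $K$ and $d_K$ for the distance to $K$. Let $Y\sim\nu$ and $Z\sim\mathcal N(0,I_d)$ be independent. For $s\ge0$, the law of $Y$ given $sY+Z=w$ is
$$\pi_{s,w}(dy)\propto e^{-|w-sy|^2/2}\,\nu(dy).$$
Its mean $m_s(w)$ is the exact denoiser, which is equivalent to the exact score. Denote its covariance by $\Sigma_s(w)$ and set $\lambda_s=\operatorname{tr}\Sigma_s$. Then
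$$\nabla m_s=s\Sigma_s,\qquad d_K(m_s)^2\le\lambda_s\le R^2 .$$
The Gaussian width of the support is $\omega=\mathbb E\sup_{y\in K}\langle Z,y\rangle$. It is at most $R\sqrt d$, and at most $R\sqrt{2\log M}$ if $K$ has $M$ points.

### 2.2 Reminders on DDIM and flow matching

A schedule is a sequence $0=s_0<s_1<\dots<s_N$, with $N=n-1$. The sampler with $n$ denoiser evaluations is
$$w_0=Z,\qquad w_{k+1}=w_k+(s_{k+1}-s_k)\,m_{s_k}(w_k),\qquad \widehat Y=m_{s_N}(w_N).\tag{1}$$
In the variable $x_k=w_k/s_k$, this is DDIM with noise levels $1/s_k$. For centered data, its first step is the usual initialization by pure noise.

In the variable $(1-t_k)w_k$, with $s_k=t_k/(1-t_k)$, it is the Euler scheme for flow matching along $(1-t)Z+tY$. The *uniform schedule* $s_k=k/(n-k)$ corresponds to $t_k=k/n$.

## 3 Hallucination probability: universal bounds and rates

### 3.1 Definition of the hallucination probability

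**Definition 1 (Hallucination probability).** For $\delta>0$, let $\mathcal H_n(\delta)=\mathbb P(d_K(\widehat Y)\ge\delta)$.

Our bounds depend on the schedule through its relative step sizes. Fix $1\le j\le N$. A *majorant from index $j$* is a nondecreasing function $b:(0,\infty)\to(0,\infty)$ with $s_{k+1}/s_k-1\le b(s_k^2)$ for $j\le k<N$. Every schedule has one. Define
$$I(\delta,\Gamma)=\int_0^\Gamma\frac{\log(1+\delta^2\gamma\, b(\gamma))}{\gamma\, b(\gamma)\,(2+b(\gamma))}\,d\gamma .$$

### 3.2 A bound for every target and every schedule

**Proposition 2 (Nonasymptotic bounds).** Let $b$ be a majorant from index $j$.

1. *(Ambient dimension.)* $\mathcal H_n(\delta)\le(1+s_NR)^d\exp\big(\tfrac12s_j^2R^2-I(\delta,s_N^2)\big)$.
2. *(Gaussian width.)* If $j\le\ell\le N$ and $t,\delta'>0$ satisfy $\delta'^2\le\delta^2-8(\omega+Rt)/s_\ell$, then
$$\mathcal H_n(\delta)\le e^{-t^2/2}+\exp\big(s_\ell\,\omega+\tfrac12s_j^2R^2-I(\delta',s_\ell^2)\big).$$

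No smoothness, separation or lower bound on the mass of a mode is required. For the uniform schedule with $n\ge\max(3,8/\delta)$, the first part gives
$$\mathcal H_n(\delta)\le(1+nR)^d\exp\big(2R^2-(\delta n)^{2/3}/18\big).\tag{2}$$

The proof, in Appendix A, rests on a tradeoff. A smoothed distance to $K$ never increases along (1), whatever the step sizes. It stays large only if the posterior variance stays large. That same variance makes each step expand volume, so the sampler has very small density wherever it hallucinates.

Permenter and Yuan (2024) used the smoothed distance to interpret DDIM as gradient descent, and Li et al. (2024) track densities along trajectories through Jacobians. That a product of Jacobians between two modes produces the power $n^{2/3}$ is the observation of Boïté et al. (2026).

### 3.3 Worst-case rate for power schedules

A *power schedule* has $s_k=f(1-k/n)$ for $1\le k\le N$. Here $f:(0,1)\to(0,\infty)$ is $C^1$ and strictly decreasing, with $f(u)\sim Au^{-p}$ and $-uf'(u)/f(u)\to p$ as $u\to0$, for some $A,p>0$. Set
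$$\kappa=2p+1,\qquad v_n=n^{2p/\kappa},\qquad \Lambda(\delta)=\frac{\pi}{\sin(\pi/\kappa)}\,(pA^2\delta^2)^{1/\kappa}.$$
The uniform schedule has $A=p=1$, so that $\Lambda(\delta)v_n=\frac{2\pi}{\sqrt3}(\delta n)^{2/3}$. Uniform time steps in a variance-preserving diffusion with positive initial noise rate give $p=1/2$. The grid of Karras et al. (2022), run down to zero noise, gives $p=7$.

**Corollary 3 (Worst-case rate).** Fix a power schedule and $0<\delta<R$. For any sequence of targets supported in the ball of radius $R$, in arbitrary dimensions, with widths $\omega_n=o(\sqrt{v_n})$,
$$\limsup_{n\to\infty}\frac{\log\mathcal H_n(\delta)}{v_n}\le-\Lambda(\delta).$$
The constant $\Lambda(\delta)$ cannot be increased, even for fixed two-atom targets.

For the uniform schedule, this covers all dimensions $d=o(n^{2/3})$, and all targets with $e^{o(n^{2/3})}$ atoms in any dimension. For a fixed target, $O(\delta^{-1}\log^{3/2}(1/\varepsilon))$ steps bring the hallucination probability below $\varepsilon$ as $\varepsilon\to0$.

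## 4 Hallucination rates for a given support

In this section $\nu$ and $d$ are fixed. The proofs are in Appendix B.

### 4.1 Separated modes and manifolds

A point $x\notin K$ is *critical* if it lies in the convex hull of its nearest points in $K$. Let
$$\rho(\delta)=\inf\{d_K(x):x\text{ critical},\ d_K(x)\ge\delta\}\in[\delta,\infty].$$
This is at least the weak feature size of $K$ (Chazal and Lieutier, 2005), and hence at least its reach.

**Proposition 4 (Geometric bounds).** Fix a power schedule and $\delta>0$.

1. *(Critical values.)* $\limsup v_n^{-1}\log\mathcal H_n(\delta)\le-\Lambda(\rho(\delta))$, where $\Lambda(\infty)=\infty$.
2. *(Gaps.)* If $K$ is the union of two nonempty compact sets at distance $2\rho>2\delta$, then $\liminf v_n^{-1}\log\mathcal H_n(\delta)\ge-\Lambda(\rho)$.
3. *(Holes.)* If, for some $\delta'>\delta$, the inclusion of $K$ in $\{d_K\le\delta'\}$ is not homotopic to a constant, then $\liminf v_n^{-1}\log\mathcal H_n(\delta)\ge-d\,\Lambda(R)$.

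The lower bounds use the principle that a Lipschitz generator must put mass between modes (Tanielian et al., 2020; Salmona et al., 2022). The sharp constant in the second part comes from controlling the Lipschitz constant only along trajectories that start in the gap.

**Corollary 5 (Exact rates).** Fix a power schedule.

1. If $K$ is a finite union of at least two disjoint compact convex sets, with smallest gap $\Delta$, then for every $0<\delta<\Delta/2$,
$$\log\mathcal H_n(\delta)\sim-\Lambda(\Delta/2)\,v_n.$$
2. If $K$ is a compact smooth submanifold of positive dimension without boundary, and $\delta$ is smaller than its reach, then $-\log\mathcal H_n(\delta)=\Theta(v_n)$.

The first part includes every finite target with at least two atoms. Its rate does not depend on the number of modes, their weights, the dimension or the tolerance $\delta$.

### 4.2 Gaussian mixtures

Experiments on hallucination often use narrow Gaussian modes. Let $K$ be finite with smallest gap $\Delta$, and let $0<\delta<\Delta/2$. A draw from $\nu*\mathcal N(0,\sigma^2I_d)$ is itself $\delta$-far from $K$ with probability $\exp(-(1+o(1))\delta^2/(2\sigma^2))$ as $\sigma\to0$.

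**Proposition 6 (A cubic threshold).** Run $n$ uniform Euler steps with the exact flow matching velocity of $\nu*\mathcal N(0,\sigma^2I_d)$, where $\sigma=n^{-\beta}$. Let $\mathcal H_n^\sigma(\delta)$ be the probability that the output is at distance at least $\delta$ from $K$.

1. If $\beta>1/3$, then $\log\mathcal H_n^\sigma(\delta)\sim-\frac{2\pi}{\sqrt3}(\Delta n/2)^{2/3}$.
2. If $0<\beta<1/3$, then $\log\mathcal H_n^\sigma(\delta)\le-(1-o(1))\,\delta^2/(2\sigma^2)$.

Below $\sigma^{-3}$ steps, the sampler behaves as if the modes were points and leaves them far more often than the target does. Above this threshold, the excess disappears on the logarithmic scale.

### 4.3 Stochastic sampling

Let $g_k=s_{k+1}^2-s_k^2$ and let the $Z_k$ be independent standard Gaussian vectors. DDPM replaces the update in (1) by
$$s_{k+1}w_{k+1}=s_kw_k+g_k\,m_{s_k}(w_k)+\sqrt{g_k}\,Z_k .$$

**Proposition 7 (Rate for DDPM).** For the uniform schedule, the hallucination probability of DDPM is at most $e^{-cn^{2/3}}$ for large $n$. Under the assumption of Proposition 4(2), it is also at least $e^{-c'n^{2/3}}$ for large $n$. The constants $c,c'>0$ depend on $\nu$ and $\delta$.

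With exact scores, separated modes and the uniform schedule, noise injection can therefore change the logarithm of the hallucination probability by at most a constant factor.

## 5 Conclusion

With an exact denoiser and a power schedule, DDIM leaves the support with a probability smaller than every inverse power of the number of steps. Two modes at distance just above $2\delta$ are the worst case, and for separated convex modes the closest pair sets the rate.

**Limitations and future directions.**

- Exactness of the denoiser matters. For $\nu$ uniform on $\{-1,1\}$, replace $m_s(w)=\tanh(sw)$ by zero wherever its modulus is at most $\varepsilon$. Every seed with $s_N|Z|\le\varepsilon$ then returns $0$, an event of probability of order $\varepsilon/n$ for the uniform schedule. Uniform accuracy of a learned denoiser is thus not enough.
- We determine the order but not the constant for manifolds and for DDPM. In particular, we do not prove that DDPM has a better constant than DDIM.
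- Guided and higher-order samplers are not covered.

## A Proofs for Section 3

We analyze one step (A.1), bound the density along a trajectory (A.2), integrate this bound (A.3), and evaluate it for power schedules (A.4).

### A.1 One step of the sampler

Let $\Phi_s(w)=-\log\int e^{-|w-sy|^2/2}\nu(dy)$. By the Gibbs variational principle,
$$\Phi_s(w)=\min_\pi\Big\{\tfrac12\mathbb E_\pi|w-sY|^2+\mathrm{KL}(\pi\|\nu)\Big\}=\tfrac12|w-sm|^2+\tfrac12s^2\lambda+\mathrm{KL}(\pi_{s,w}\|\nu),\tag{3}$$
where $m=m_s(w)$ and $\lambda=\lambda_s(w)$. We allow a damping factor $a$, which equals $1$ everywhere except in Appendix B.4.

**Lemma 8.** Let $0\le s<s'$, $0<a\le1$ and $T(w)=a(w-sm)+s'm$.

1. $\Phi_{s'}(T(w))\le\Phi_s(w)+\frac12(s'^2-s^2)\lambda$.
2. $\operatorname{dist}(T(w),s'C)\le\operatorname{dist}(w,sC)$.
3. $T$ is a diffeomorphism of $\mathbb R^d$ with $\nabla T=aI_d+s(s'-as)\Sigma_s$, and $\det\nabla T\ge a^d(1+s(s'-s)\lambda)$.

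*Proof.* For the first claim, use $\pi_{s,w}$ as a competitor in (3) at $(s',T(w))$, and note that $|T(w)-s'm|\le|w-sm|$.

For the second, let $y\in C$. The point $asy+(s'-as)m$ belongs to $s'C$ and is at distance $a|w-sy|$ from $T(w)$.

For the third, the Jacobian is symmetric and dominates $a(I_d+s(s'-s)\Sigma_s)$. So $T$ is the gradient of a smooth strongly convex function, and hence a diffeomorphism. Finally, $\det(I_d+M)\ge1+\operatorname{tr}M$ for $M\succeq0$. ∎

Consider a trajectory of such steps from $w_0=Z$, with factors $a_k$. Write $m_k,\Sigma_k,\lambda_k,\Phi_k$ for the values at $(s_k,w_k)$, and $q_k$ for the density of $w_k$. Set
$$E_k=\tfrac12\operatorname{dist}(w_k,s_kC)^2,\quad c_k=s_k(s_{k+1}-s_k),\quad \alpha_k=1-\frac{s_k^2}{s_{k+1}^2},\quad \bar a_\ell=\prod_{k<\ell}a_k .$$
By (3) and Lemma 8,
$$\Phi_0=E_0=\tfrac12|Z|^2,\quad E_{k+1}\le E_k,\quad \Phi_k\ge E_k+\tfrac12s_k^2\lambda_k,\quad \Phi_{k+1}\le\Phi_k+\tfrac12(s_{k+1}^2-s_k^2)\lambda_k.\tag{4}$$

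### A.2 The density along a trajectory

**Lemma 9.** Let $1\le j\le\ell$, and assume the majorant condition for $j\le k<\ell$. If a trajectory and a number $E\in[0,E_\ell]$ satisfy $\Phi_\ell-E\ge\frac12s_\ell^2\delta^2$, then
$$q_\ell(w_\ell)\le(2\pi)^{-d/2}\,\bar a_\ell^{-d}\exp\big(-E+\tfrac12s_j^2R^2-I(\delta,s_\ell^2)\big).$$

*Proof.* Let $\psi(z)=\log(1+z)/z$, with $\psi(0)=1$. This function is decreasing. The integrand of $I$ equals
$$h(\gamma)=\frac{\delta^2\,\psi(\delta^2\gamma\, b(\gamma))}{2+b(\gamma)},$$
so $h$ is nonincreasing and at most $\delta^2/2$.

Define $\Gamma_k=2(\Phi_k-E)/\delta^2$ for $k\le\ell$, and $D_k=(s_{k+1}^2-s_k^2)\lambda_k/\delta^2$ for $k<\ell$. Since $E\le E_k$, (4) gives
$$\Gamma_{k+1}\le\Gamma_k+D_k,\qquad s_k^2\lambda_k\le\delta^2\Gamma_k .$$
Together these show that $\Gamma_k/s_k^2$ is nonincreasing for $k\ge1$. By assumption $\Gamma_\ell\ge s_\ell^2$. Hence $\Gamma_k\ge s_k^2$ for all $1\le k\le\ell$.

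Fix $j\le k<\ell$ and put $b_k=s_{k+1}/s_k-1$. Then $b_k\le b(s_k^2)\le b(\Gamma_k)$, and
$$c_k\lambda_k=b_ks_k^2\lambda_k\le\delta^2\Gamma_k\,b(\Gamma_k),\qquad \delta^2D_k=(2+b_k)\,c_k\lambda_k .$$
Therefore
$$\log(1+c_k\lambda_k)=D_k\,\frac{\delta^2\psi(c_k\lambda_k)}{2+b_k}\ge D_k\,h(\Gamma_k)\ge I(\delta,\Gamma_{k+1})-I(\delta,\Gamma_k).$$
The last step uses that $I(\delta,\cdot)$ is concave and nondecreasing.

Let $J_\ell$ be the Jacobian determinant of $w_0\mapsto w_\ell$. Summing and using Lemma 8(3),
$$\log J_\ell-d\log\bar a_\ell\ge I(\delta,s_\ell^2)-\tfrac12\delta^2\Gamma_j\ge I(\delta,s_\ell^2)+E-\Phi_0-\tfrac12s_j^2R^2,$$
because $\Phi_j\le\Phi_0+\frac12s_j^2R^2$. The claim follows from $q_\ell(w_\ell)=(2\pi)^{-d/2}e^{-\Phi_0}/J_\ell$. ∎

### A.3 Nonasymptotic bounds (Proposition 2)

For a compact convex set $D$, the Wills functional is $W(D)=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(w,D)^2/2}dw$. It satisfies $W(D)\le\exp(\mathbb E\sup_{y\in D}\langle Z,y\rangle)$ (McMullen, 1991; Vitale, 1996). Thus $W(sC)\le e^{s\omega}$. Comparison with the cube $[-sR,sR]^d$, for which the integral factorizes, also gives $W(sC)\le(1+sR)^d$.

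Taking $E=E_\ell$ in Lemma 9 and integrating over $w_\ell$ yields
$$\mathbb P\big(\Phi_\ell-E_\ell\ge\tfrac12s_\ell^2\delta^2\big)\le W(s_\ell C)\exp\big(\tfrac12s_j^2R^2-I(\delta,s_\ell^2)\big).\tag{5}$$

*Proof of Proposition 2(1).* If $d_K(\widehat Y)\ge\delta$, then $\lambda_N\ge\delta^2$. By (4), the event in (5) then holds with $\ell=N$. ∎

*Proof of Proposition 2(2).* Let $B=\sup_{y,y'\in C}\langle Z,y-y'\rangle$. This is a $2R$-Lipschitz function of $Z$ with mean $2\omega$. By Gaussian concentration, $B\le2(\omega+Rt)$ outside an event of probability at most $e^{-t^2/2}$.

Since $w_k\in Z+s_kC$, we have $|w_k-s_km_k|^2\ge|Z|^2-2s_kB$. For $k\ge1$, set $V_k=2(\Phi_k-\Phi_0)/s_k^2$. Then (3) gives $\lambda_k\le V_k+2B/s_k$. By (4) and $\alpha_k\le2(1-s_k/s_{k+1})$,
$$V_{k+1}\le(1-\alpha_k)V_k+\alpha_k\lambda_k\le V_k+4B\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big).$$
So $V_k+4B/s_k$ is nonincreasing and is at least $\lambda_k$.

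If the sampler hallucinates and $B\le2(\omega+Rt)$, it follows that $V_\ell\ge\delta^2-4B/s_\ell\ge\delta'^2$. Since $E_\ell\le\Phi_0$, the event in (5) holds with $\delta'$ in place of $\delta$. ∎

*Proof of (2).* Take $j=\lceil n/2\rceil$, so that $s_j\le2$. For $j\le k<N$, we have $b_k=n/(k(n-k-1))\le8s_k/n$. Thus $b(\gamma)=8\sqrt\gamma/n$ is a majorant. Let $\Gamma=(n/(8\delta^2))^{2/3}$, which is at most $s_N^2$. On $(0,\Gamma]$ we have $b\le1$ and $\delta^2\gamma b\le1$, so $h\ge\delta^2(\log2)/3$. Hence $I(\delta,s_N^2)\ge\frac{\log2}{12}(\delta n)^{2/3}\ge(\delta n)^{2/3}/18$. ∎

### A.4 Power schedules (Corollary 3)

The first part of the next lemma extends the evaluation of a product by Boïté et al. (2026) to general $p$.

**Lemma 10.** Fix a power schedule.

1. For every $\delta>0$, $\sum_{k<N}\log(1+c_k\delta^2)\le(\Lambda(\delta)+o(1))v_n$.
2. For every $\theta>1$, there are indices $j=j_n$ and majorants from $j$ with the following properties. Both $s_j$ and the ratios $s_{k+1}/s_k$ for $k\ge j$ are bounded uniformly in $n$. Moreover, $\liminf I(\delta,\Gamma_n)/v_n\ge\Lambda(\delta)/\theta$ whenever $\delta>0$ and $\Gamma_n/v_n\to\infty$.

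*Proof.* Integration by parts gives, for $z>0$,
$$\int_0^\infty\log(1+zx^{-\kappa})\,dx=z^{1/\kappa}\int_0^\infty\frac{\kappa\,dx}{1+x^\kappa}=\frac{\pi z^{1/\kappa}}{\sin(\pi/\kappa)}.\tag{6}$$
Fix $\eta>1$. Choose $u_0<1$ such that $f(u)u^p/A$ and $-uf'(u)/(pf(u))$ lie in $[1/\eta,\eta]$ for $u\le u_0$. Write $r=n-k$, and let $j$ be the first index with $r\le u_0n$. Then $s_j$ is bounded, and for $j\le k<N$,
$$s_{k+1}/s_k\le(r/(r-1))^{\eta p}\le2^{\eta p}.$$
In particular, there is a constant integer $r_0$ such that $b_k\le\eta^2p/r$ when $r_0\le r\le u_0n$.

For the first claim, the terms with $k<j$ sum to at most $\delta^2s_j^2/2$. Those with $r<r_0$ sum to $O(\log n)$. All others have $c_k\le\eta^4pA^2n^{2p}r^{-\kappa}$. Compare their sum with (6) and let $\eta\to1$.

For the second claim, choose $\eta$ with $\eta^{2+1/p}=\theta$. Since $1/r\le(\eta s_k/A)^{1/p}/n$ for $k\ge j$, the function
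$$b(\gamma)=\frac{\theta p}{n}\Big(\frac{\sqrt\gamma}{A}\Big)^{1/p}+2^{\eta p}\,\mathbf 1\{\gamma>s_{n-r_0}^2\}$$
is a majorant. Fix $y>0$. The indicator vanishes at $\gamma=v_ny$ for large $n$, and
$$h(v_ny)\to\tfrac12\delta^2\,\psi\big(\theta pA^{-1/p}\delta^2y^{\kappa/(2p)}\big).$$
Fatou's lemma, the substitution $y=A^2x^{-2p}$ and (6) give
$$\liminf\frac{I(\delta,\Gamma_n)}{v_n}\ge\frac1\theta\int_0^\infty\log(1+\theta pA^2\delta^2x^{-\kappa})\,dx\ge\frac{\Lambda(\delta)}\theta.\qquad∎$$

*Proof of Corollary 3.* Choose $L_n\to\infty$ with $L_n\le\log n$ and $L_n\omega_n=o(\sqrt{v_n})$. Let $\ell$ be the first index with $s_\ell\ge L_n\sqrt{v_n}$. It exists because $s_N\sim An^p$. Consecutive ratios are bounded, so $s_\ell\,\omega_n=o(v_n)$.

Take $t^2=2\Lambda(\delta)v_n$. Then $(\omega_n+Rt)/s_\ell\to0$, and Proposition 2(2) applies to any fixed $\delta'<\delta$ for large $n$. Lemma 10(2) bounds the limit superior by $-\Lambda(\delta')/\theta$. Let $\delta'\to\delta$ and $\theta\to1$.

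Optimality follows from Proposition 4(2), applied to the atoms $\pm\rho$ on the line with $\rho\downarrow\delta$. ∎

## B Proofs for Section 4

We first record properties of the smoothed distance (B.1). We then prove the geometric bounds (B.2, B.3) and treat Gaussian mixtures (B.4) and DDPM (B.5).

### B.1 The smoothed distance

For $s>0$, let $F_s(x)=2\Phi_s(sx)/s^2$. By compactness, $\mu_\varepsilon=\inf_{y\in K}\nu(B(y,\varepsilon))$ is positive for every $\varepsilon>0$. Restricting the integral in $\Phi_s$ to a ball around a nearest point gives
$$d_K\le\sqrt{F_s}\le d_K+\varepsilon+s^{-1}\sqrt{2\log(1/\mu_\varepsilon)}.$$
Thus $\sqrt{F_s}\to d_K$ uniformly as $s\to\infty$.

For $k\ge1$, write $x_k=w_k/s_k$ and $F_k=F_{s_k}(x_k)$. The point $x_{k+1}$ lies on the segment $[x_k,m_k]$. By (3) and (4),
$$F_k\ge|x_k-m_k|^2+\lambda_k,\qquad F_{k+1}\le F_k-\alpha_k|x_k-m_k|^2 .\tag{7}$$

Lemma 9 with $E=0$ implies
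$$\mathbb P(F_\ell\ge\delta^2)\le2\,\bar a_\ell^{-d}\big(\sqrt d+s_\ell(R+\delta)\big)^d\exp\big(\tfrac12s_j^2R^2-I(\delta,s_\ell^2)\big).\tag{8}$$
Indeed, the event $|Z|>\sqrt d+s_\ell\delta$ has probability at most $e^{-s_\ell^2\delta^2/2}\le e^{-I(\delta,s_\ell^2)}$. Outside this event, $E_\ell\le E_0$ gives $|w_\ell|\le\sqrt d+s_\ell(R+\delta)$, and we integrate the density bound over that ball.

### B.2 Critical values (Proposition 4(1))

*Proof.* By Corollary 3, we may assume $\rho(\delta)>\delta$. Fix $\rho'\in(\delta,\rho(\delta))$.

*Step 1: the denoiser moves noncritical points.* We claim that there is $c>0$ such that $|x-m_s(sx)|\ge c$ whenever $s$ is large and $F_s(x)\in[\delta^2,\rho'^2]$.

Otherwise, compactness provides $s_i\to\infty$ and $x_i\to x$, with $d_K(x)\in[\delta,\rho']$, whose posteriors converge weakly to a law $\pi$ on $K$ with mean $x$. By (3),
$$\mathbb E_\pi|x-Y|^2\le\lim F_{s_i}(x_i)=d_K(x)^2 .$$
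So $\pi$ is carried by the nearest points of $x$, and $x$ is critical. This contradicts $\rho'<\rho(\delta)$.

*Step 2: a hallucinating trajectory stays above level $\rho'$ for a long time.* Let $\ell$ be the first index with $s_\ell\ge\sqrt{v_n}\log n$. We have $\prod_{\ell\le k<N}(1-\alpha_k)=s_\ell^2/s_N^2\to0$, and these $\alpha_k$ are bounded away from $1$. Hence $\sum_{\ell\le k<N}\alpha_k\to\infty$.

If the sampler hallucinates, (7) gives $F_k\ge\lambda_N\ge\delta^2$ for all $k\ge1$. If also $F_\ell\le\rho'^2$, Step 1 and (7) give $F_N\le\rho'^2-c^2\sum_{\ell\le k<N}\alpha_k$, which is negative for large $n$. Therefore $\mathcal H_n(\delta)\le\mathbb P(F_\ell\ge\rho'^2)$ for large $n$.

Apply (8) and Lemma 10(2) with $\rho'$ in place of $\delta$. Then let $\theta\to1$ and $\rho'\to\rho(\delta)$. ∎

### B.3 Lower bounds (Proposition 4(2)–(3) and Corollary 5)

Fix $\varepsilon>0$ and choose $s_*>0$ with $\sqrt{F_s}\le d_K+\varepsilon$ for $s\ge s_*$. Let $j$ be the first index with $s_j\ge s_*$. Then $s_j$ stays bounded as $n\to\infty$. Let $G$ be the map $x_j\mapsto\widehat Y$. We use three facts.

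**(a)** On every bounded set, the density of $x_j$ has a positive lower bound independent of $n$. Indeed, $|w_0|\le s_j(|x_j|+R)$ and $J_j\le\exp(\sum_{k<j}c_k\lambda_k)\le e^{s_j^2R^2/2}$.

**(b)** The points $x_j,\dots,x_N,\widehat Y$ are all within $\sqrt{F_j}$ of $K$, and consecutive ones are within $\sqrt{F_j}$ of each other. This follows from (7).

**(c)** At any starting point with $\min(R^2,F_j)\le\varrho^2$,
$$\|\nabla G\|\le L(\varrho):=s_N^2R^2\prod_{k<N}(1+c_k\varrho^2)\le e^{(\Lambda(\varrho)+o(1))v_n}.$$
Indeed, the step $x_k\mapsto x_{k+1}$ has Jacobian $(s_k/s_{k+1})(I_d+c_k\Sigma_k)$, and $x_N\mapsto\widehat Y$ has Jacobian $s_N^2\Sigma_N$. Moreover, $\|\Sigma_k\|\le\lambda_k\le\min(R^2,F_j)$. The last inequality is Lemma 10(1).

*Proof of Proposition 4(2).* Write $K=K_1\cup K_2$, and pick $y_i\in K_i$ with $|y_1-y_2|=2\rho$. Take $\varepsilon\le\delta/3$. Consider the segments $[y_1+u,y_2+u]$, where $u\perp y_2-y_1$ and $|u|\le\varepsilon$. On each of them $\sqrt{F_j}\le\rho+2\varepsilon$, and at the endpoints $\sqrt{F_j}\le2\varepsilon$.

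Since $6\varepsilon<2\rho$, (b) shows that a trajectory started at $y_i+u$ cannot switch between the two sets. So it ends within $2\varepsilon$ of $K_i$.

Along each segment, the function $\operatorname{dist}(G(\cdot),K_1)$ therefore takes every value in $[\delta,2\rho-\delta]$. By (c), the preimage of this interval has length at least $2(\rho-\delta)/L(\rho+2\varepsilon)$. On this preimage, $G$ is at distance at least $\delta$ from both $K_1$ and $K_2$.

Integrating over $u$ and using (a) gives $\mathcal H_n(\delta)\ge c/L(\rho+2\varepsilon)$, with $c>0$ independent of $n$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

*Proof of Proposition 4(3).* Take $\varepsilon=\delta'/2$. For $x_j\in K$, (b) shows that the polygonal path through $x_j,\dots,x_N,\widehat Y$ stays in $\{d_K\le\delta'\}$. This path depends continuously on $x_j$. Hence $G|_K$ is homotopic to the inclusion within that set.

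If $G(C)\subseteq\{d_K\le\delta'\}$, convexity of $C$ would make $G|_K$ homotopic to a constant there. So some $x\in C$ has $d_K(G(x))>\delta'$. By (c), every starting point within $(\delta'-\delta)/L(R)$ of $x$ hallucinates. By (a), $\mathcal H_n(\delta)\ge c\,L(R)^{-d}$. ∎

*Proof of Corollary 5.* In the first case, any point has a unique nearest point in each convex component. A critical point must therefore have nearest points in two components, so $\rho(\delta)\ge\Delta/2$. Proposition 4(1) gives the upper bound. Proposition 4(2) gives the lower bound, with $K_1$ one member of a closest pair of components.

In the second case, take $\delta'$ between $\delta$ and the reach. Nearest-point projection retracts $\{d_K\le\delta'\}$ onto $K$. A closed manifold of positive dimension is not contractible, since its top homology modulo $2$ is nonzero. Thus Proposition 4(3) applies, and Proposition 4(1) gives the other direction. ∎

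### B.4 Gaussian mixtures (Proposition 6)

*Reduction to damped steps.* Let $\tau(t)^2=(1-t)^2+\sigma^2t^2$. The interpolant is $tY$ plus independent Gaussian noise of variance $\tau(t)^2$. Its velocity at $X$ is therefore $m+(\dot\tau/\tau)(X-tm)$, where $m=m_{t/\tau}(X/\tau)$ is the denoiser of $\nu$.

For $0\le k\le n$, let $X_k$ be the Euler iterates, and set $t_k=k/n$, $\tau_k=\tau(t_k)$, $S_k=t_k/\tau_k$ and $w_k=X_k/\tau_k$. The Euler update is the step of Lemma 8 from $S_k$ to $S_{k+1}$, with
$$a_k=\frac{(1-t_k)(1-t_{k+1})+\sigma^2t_kt_{k+1}}{\tau_k\tau_{k+1}}=\cos(\varphi_{k+1}-\varphi_k).$$
Here $\varphi_k=\arctan(\sigma s_k)$ with $s_k=k/(n-k)$ for $k<n$, and $\varphi_n=\pi/2$. From $\cos u\cos u'\ge\cos(u+u')$ for these angles, we get $\bar a_\ell\ge\cos\varphi_\ell$ for $\ell<n$. Likewise $\bar a_n\ge\sin\varphi_{n-1}\cos\varphi_{n-1}\ge n^{-O(1)}$.

The output is $X_n=x_n$, so a hallucination implies $F_n\ge\delta^2$. Both (7) and (8) hold with the schedule $(S_k)$.

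*Proof of Proposition 6(2).* For $t\ge1/2$,
$$\frac{d}{dt}\log\frac t\tau=\frac{1-t}{t\tau^2}\le\frac2\sigma .$$
So the constant $b=e^{2/(\sigma n)}-1$ is a majorant from $j=\lceil n/2\rceil$, and $S_j\le2$. Since $\sigma^3n\to\infty$, we have $b\sigma^{-2}\to0$. Hence $I(\delta,\sigma^{-2})\sim\delta^2/(2\sigma^2)$. Apply (8) with $\ell=n$ and $S_n=1/\sigma$. ∎

*Proof of Proposition 6(1).* For the upper bound, let $\ell$ be the first index with $s_\ell\ge n^{1/3}\log n$. Then $\sigma s_\ell\to0$, so $\bar a_\ell\to1$.

Since $S_k=s_k(1+\sigma^2s_k^2)^{-1/2}$, we have $S_{k+1}/S_k\le s_{k+1}/s_k\le4$ for $1\le k\le n-2$. Also $s_k^2\le\theta S_k^2$ for $k\le\ell$ and large $n$. If $b$ is the majorant of Lemma 10(2), then $\gamma\mapsto b(\theta\gamma)$ is thus a majorant for $(S_k)$ up to $\ell$. Its integrand is at least $h(\theta\gamma)$, so $I$ decreases by at most a factor $\theta$.

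Finally, $S_{n-1}/S_\ell\to\infty$. Step 2 of Appendix B.2 therefore applies with $\rho(\delta)\ge\Delta/2$, and (8) gives the upper bound.

For the lower bound, Lemma 8(3) gives the Jacobian of step $k$ as $a_kI_d+\tilde c_k\Sigma_k$, with
$$\tilde c_k=\frac{t_k(1-t_k)}{n\,\tau_k^3\,\tau_{k+1}}.$$
Since $\tau(t)\ge1-t$, we have $\tilde c_k\le s_k(s_{k+1}-s_k)$ for $k\le n-2$, and $\tilde c_{n-1}\le n/\sigma$. Hence fact (c) of Appendix B.3 holds for $G:x_j\mapsto x_n$, with $1+nR^2/\sigma$ in place of the factor $s_N^2R^2$.

Fact (b) holds by (7). Fact (a) holds because $w_j\in\bar a_jZ+S_jC$, $\bar a_j\to1$ and $J_j\le e^{s_j^2R^2/2}$. The proof of Proposition 4(2) used only these three facts, and we apply it with $\rho=\Delta/2$. ∎

### B.5 DDPM (Proposition 7)

For the uniform schedule, $s_{k+1}/s_k\le4$ when $1\le k<N$, and $g_k\le2n^2/(n-k-1)^3$ when $0\le k<N$.

*Step 1: a maximal inequality.* For $k\ge1$, the update reads
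$$x_{k+1}-m_k=(1-\alpha_k)(x_k-m_k)+\zeta_k,\qquad \zeta_k\sim\mathcal N(0,u_kI_d),\quad u_k=\alpha_k/s_{k+1}^2 .$$
Since $u_k\le s_k^{-2}-s_{k+1}^{-2}$, we have $\sum_{k\ge\ell}u_k\le s_\ell^{-2}$. Using the posterior at step $k$ as a competitor in (3),
$$F_{k+1}\le F_k-|x_k-m_k|^2+|(1-\alpha_k)(x_k-m_k)+\zeta_k|^2 .$$
Let $0<\theta\le s_\ell^2/4$ and $k\ge\ell\ge1$. Then $2\theta u_k\le\alpha_k$, and for any fixed vector $z$,
$$\mathbb E\,e^{\theta|z+\zeta_k|^2}=(1-2\theta u_k)^{-d/2}\,e^{\theta|z|^2/(1-2\theta u_k)}.$$
It follows that $\mathbb E[e^{\theta F_{k+1}}\mid x_k]\le(1-2\theta u_k)^{-d/2}e^{\theta F_k}$. Moreover, $\prod_{k\ge\ell}(1-2\theta u_k)\ge1/2$. The maximal inequality for nonnegative supermartingales gives, for every $\varepsilon>0$,
$$\mathbb P\Big(\max_{k\ge\ell}F_k\ge\varepsilon^2\,\Big|\,x_\ell\Big)\le2^{d/2}e^{\theta(F_\ell-\varepsilon^2)}.\tag{9}$$

*Step 2: the upper bound.* Let $\ell=n-\lceil(2R^2n^2)^{1/3}\rceil$. Then $s_\ell^2=\Theta(n^{2/3})$, and $g_kR^2\le1$ for $k<\ell$. We show by induction that
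$$q_k\le e^{s_1^2R^2}(s_k/s_1)^d\,e^{-\Phi_{s_k}/16}\qquad(1\le k\le\ell).$$
For $k=1$, this follows from Lemma 8(1), since $w_1=Z_0+s_1\mathbb EY$.

Each later step is the undamped map $T$ of Lemma 8 from $s_k$ to $S=s_{k+1}^2/s_k$, followed by the kernel
$$Q:\ w\mapsto(s_k/s_{k+1})w+\sqrt{\alpha_k}\,Z_k .$$
The map $T$ increases $\Phi/16$ by at most
$$\tfrac1{32}(S^2-s_k^2)\lambda_k\le\tfrac{17}{32}g_k\lambda_k\le\log(1+g_k\lambda_k)\le\log\det\nabla T.$$
So $T$ preserves the bound, with $\Phi_S$ in place of $\Phi_{s_k}$. Acting on densities, $Q$ sends $e^{-\Phi_S}$ to $e^{-\Phi_{s_{k+1}}}$, and the constant $1$ to $(s_{k+1}/s_k)^d$. Hölder's inequality $Q(\phi^{1/16})\le(Q\phi)^{1/16}(Q1)^{15/16}$ completes the induction.

Since $\Phi_{s_\ell}\ge\frac12\operatorname{dist}(\cdot,s_\ell C)^2$, we obtain $\mathbb E\,e^{\Phi_\ell/32}\le n^{O(1)}$. A hallucination implies $F_N\ge\delta^2$. Taking expectations in (9) with $\theta=s_\ell^2/64$ bounds its probability by $n^{O(1)}e^{-s_\ell^2\delta^2/64}$.

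*Step 3: both parts of the support are reached.* Write $K=K_1\cup K_2$ with gap $2\rho$, fix $y_i\in K_i$, and let $\varepsilon=\delta/2$. Let $j$ be the first index with $s_j\ge s_*$, for a large constant $s_*$. Then $\sqrt{F_j}\le\varepsilon/2$ whenever $x_j\in B(y_i,\varepsilon/4)$.

Start from such a point. By (9) with $\theta=s_j^2/4$, the event $\max_{k\ge j}F_k\ge\varepsilon^2$ has probability at most $1/4$. The event $\max_{k\ge j}|\zeta_k|\ge\varepsilon$ has probability at most $d/(s_j\varepsilon)^2\le1/4$. Outside these two events, the trajectory stays within $\varepsilon$ of $K$ and moves by at most $2\varepsilon$ per step. Since $4\varepsilon<2\rho$, its output is within $\varepsilon$ of $K_i$.

Up to step $j$, the likelihood ratio of the driftless walk with respect to the process $(s_kw_k)$ has second moment at most $e^{s_j^2R^2}$. By the Cauchy–Schwarz inequality,
$$\mathbb P\big(x_j\in B(y_i,\varepsilon/4)\big)\ge e^{-s_j^2R^2}\,\mathbb P\big(Z/s_j\in B(y_i,\varepsilon/4)\big)^2 .$$
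Thus, for each $i$, the output is within $\delta$ of $K_i$ with a probability bounded below independently of $n$.

*Step 4: the lower bound.* Let $U$ be $\operatorname{dist}(\widehat Y,K_1)$ clipped to $[\delta,2\rho-\delta]$. By Step 3, $\operatorname{Var}U\ge c>0$.

As a function of $s_kw_k$, the denoiser has Jacobian $\Sigma_k$ and is therefore $R^2$-Lipschitz. So $U$ is a Lipschitz function of $(Z_0,\dots,Z_{N-1})$, with constant
$$L=s_NR^2\prod_{k<N}(1+g_kR^2)=e^{O(n^{2/3})},$$
where the last estimate uses (6). The gradient of $U$ vanishes almost everywhere outside the hallucination event. The Gaussian Poincaré inequality gives $c\le L^2\,\mathbb P(d_K(\widehat Y)\ge\delta)$, which proves the lower bound. ∎
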